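# Retrospective Spectrum Access with Memory at Least Two and Vanishing Inertia: Equilibrium Selection Can Take $\epsilon^{-\Theta(N)}$ Iterations on Nine Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under the retrospective spectrum access protocol (RSAP), each of $N$ secondary users returns to the channel with its best remembered throughput and explores with probability $\epsilon$. RSAP was proposed as a way to reach an efficient and fair equilibrium with delay $O(1/\epsilon)$. We determine how far this guarantee extends, for games without payoff ties, inertia $O(\epsilon)$, and $\epsilon\to0$. For all memories of length at least two, we construct nine-channel networks in which the wait for a stochastically stable equilibrium is $\epsilon^{-\Omega(N)}$ from the worst initial state. These stable equilibria give all users nearly equal throughput, while the equilibria that trap the protocol starve a constant fraction of the users. The exponent has the right order, since the wait is always $O(\epsilon^{-N})$. The wait falls to $O(\epsilon^{-2})$ if there are at most three channels, or if an envy-free equilibrium exists. In the latter case, memories of length at least two select that equilibrium uniquely.**

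## I. Introduction

When the secondary users (SUs) of a cognitive radio network suffer differently from congestion, their channel selection game can have many pure Nash equilibria (PNEs) of very different quality. It then matters which one a learning protocol selects, and when. Iellamo, Chen and Coupechoux [1] introduced RSAP with an efficient and fair equilibrium as its goal. Their $O(1/\epsilon)$ bound concerns the first visit to *some* PNE. We study the wait for the equilibria that RSAP retains in the long run, namely the stochastically stable ones.

Congestion pushes users apart, so one might expect this wait to be a fixed power of $1/\epsilon$, at least for a fixed number of channels. We show that this is false. In games without ties, with inertia $O(\epsilon)$ and memories $H_j\ge2$, the worst-case wait is $\epsilon^{-\Theta(N)}$ (Theorems 2 and 3). The lower bound needs only nine channels and the payoff model of [1]. Memory is the cause of the delay: the same networks have wait $O(\epsilon^{-2})$ when all $H_j=1$. We also identify two classes of games in which the wait is $O(\epsilon^{-2})$ for every memory (Theorem 4).

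Section II reviews earlier work and Section III defines the game. Section IV describes the transitions of RSAP. Section V proves the lower bound and Section VI the upper bounds.

## II. Related Work

Stochastic stability is a standard criterion for equilibrium selection [3], [4]. Waits of order $\epsilon^{-\Theta(N)}$ are classical in coordination games with uniform matching [5], where an action becomes more attractive as more players adopt it. In our games every channel becomes less attractive with its load. Ellison [6] showed that intermediate rest points can shorten the wait considerably, and the analysis in [1] relies on this. Our time change in Section V-A is a form of his modified cost, combined with the usual bottleneck argument for Markov chains [11].

Among payoff-based rules, those of Marden *et al.* [7] are the closest predecessors of RSAP. Pradelski and Young [8] select a welfare-maximizing PNE by using the numerical values of payoffs. RSAP only compares payoffs. Accordingly, the notion of fairness in Theorem 4 is ordinal: it is the competitive assignment of Bogomolnaia and Moulin [10], who proved its uniqueness and efficiency under strict preferences.

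Milchtaich [2] showed that improvement paths in player-specific congestion games can cycle, although some path always reaches a PNE. Ackermann and Röglin [9] studied the time to reach a first PNE. They described cycling games on circles and observed that a small imbalance of loads can grow. The three-user "engine" in our construction adapts their circle games. These works do not address selection among equilibria. We know of no earlier lower bound for RSAP in which the exponent of $1/\epsilon$ grows with $N$.

## III. System Model and Game Formulation

There are $N\ge2$ SUs and $C\ge2$ channels. In a profile $s$, SU $j$ uses channel $s_j$, and $n_a(s)$ is the load of channel $a$. The payoff of $j$ is $U_j(s)=U_j(s_j,n_{s_j}(s))$, where $U_j(a,n)$ is strictly decreasing in $n$. All our games have *no ties*: $U_j(a,n)\ne U_j(b,m)$ for $a\neq b$. The distance $d(s,t)$ is the number of SUs whose channels differ in $s$ and $t$.

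**Definition 1** (Spectrum access game [1])**.** *The game is a spectrum access game if $U_j(a,n)=\mu_a p_j(n)$, with availability probabilities $\mu_a\in(0,1]$ and decreasing success probabilities $p_j(n)\in(0,1]$.*

Our lower bound uses spectrum access games. Our upper bounds do not need the product form.

**Definition 2** (Improvement and envy)**.** *The move of SU $j$ to a channel $b\ne s_j$ is an improvement if $U_j(b,n_b(s)+1)>U_j(s)$. It is an envy move, and $j$ envies $b$, if $n_b(s)\geq1$ and $U_j(b,n_b(s))>U_j(s)$. A PNE is a profile with no improvement. A PNE is envy-free if it also has no envy move.*

**Theorem 1** ([2])**.** *From every profile, some finite sequence of improvements leads to a PNE.*

## IV. Retrospective Spectrum Access Protocol

At iteration $t$, SU $j$ remembers its channels and payoffs at iterations $t-H_j,\dots,t$, where $H_j\ge1$. Its *prescribed* channel is the one with the highest remembered payoff. With probability $\epsilon$, it next plays a uniformly random channel. Otherwise, it keeps its current channel with probability $\rho_j$ (inertia) and plays the prescribed channel with probability $1-\rho_j$. The SUs randomize independently.

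Throughout, $\rho_j=O(\epsilon)$, which includes $\rho_j=0$. Playing a non-prescribed channel is a *mutation*, and each possible mutation has probability $\Theta(\epsilon)$. Asymptotic notation refers to $\epsilon\to0$ with the game and the memories fixed.

**Remark.** Some restriction on inertia is necessary. If every $\rho_j$ is a positive constant, one exploration followed by $H_j$ inert iterations moves $j$ to any channel with probability $\Theta(\epsilon)$. Every profile is then stochastically stable, contrary to [1, Theorem 3(a)], and no selection takes place.

The last $1+\max_jH_j$ profiles form an ergodic Markov chain, with stationary distribution $\pi$. A *rest state* is a constant history, which we identify with its profile.

**Definition 3** (Selection delay)**.** *A state is stochastically stable if its probability under $\pi$ does not tend to zero. The selection delay $W$ is the expected number of iterations needed to reach a stochastically stable state, maximized over initial states.*

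**Lemma 1.** *If the current payoff of an SU is the highest in its memory, the SU keeps its channel until its next mutation. Without mutations, every history leads to a rest state.*

*Proof:* As long as this payoff is remembered, it beats all remembered payoffs on other channels. Once it is forgotten, the memory contains only one channel. This proves the first claim. Without mutations, the dynamics is deterministic and hence eventually periodic. Apply the first claim when each SU receives its highest payoff on the periodic orbit. ■

An *episode* runs from one visit to a rest state until the next. Let $T(s,t)$ be the probability that an episode starting at $s$ ends at $t$.

By Lemma 1, there is a constant $D$ such that any $D$ consecutive iterations without mutation end the episode. Hence the mean length of an episode is $1+O(\epsilon)$, and the non-rest states have stationary probability $O(\epsilon)$. The restriction of $\pi$ to rest states is invariant for $T$. Moreover, the first $m$ mutations of an episode occur within $mD+1$ iterations. An episode therefore has at least $m$ mutations with probability $O(\epsilon^m)$.

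**Lemma 2.** *Let $s\ne t$ be profiles.*

*(a) $T(s,t)=O(\epsilon^{d(s,t)})$.*

*(b) $T(s,t)=\Theta(\epsilon)$ if $s\to t$ is an improvement, and $T(s,t)=O(\epsilon^2)$ otherwise.*

*(c) Let $s\to s'$ be an envy move of $j$ to $b$. Let $i\neq j$ be an SU on $b$, and obtain $s''$ from $s'$ by moving $i$ to any other channel. Then $T(s,s')$ or $T(s,s'')$ is $\Omega(\epsilon^2)$. The former holds if $s'\to s''$ is not an improvement.*

*(d) Suppose that all $H_j\ge2$ and that $s$ is a PNE. Then $T(s,t)=O(\epsilon^3)$, unless $t$ results from an envy move followed by at most one improvement.*

*Proof:* (a) An SU that does not mutate remembers only one channel and stays there.

(b) Consider an episode with one mutation. If it is an improvement, the SU stays by Lemma 1. Otherwise it returns, and from then on its latest payoff beats its trial payoff.

(c) Let $j$ and $i$ mutate simultaneously to produce $s''$, with no further mutations. Then $j$ receives $U_j(b,n_b(s))>U_j(s)$ and stays. So the episode ends at $s'$ or $s''$. If $U_i(s'')<U_i(s')$, the trial payoff of $i$ is below all its payoffs on $b$, and the episode ends at $s'$.

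(d) By (b), we need only examine episodes with exactly two mutations.

Suppose they occur at different iterations. We show by induction on time that every SU $j$ is always prescribed $s_j$. If this has held so far, every profile played has been $s$, except for at most two unilateral deviations from $s$. Each memory covers at least three iterations, so that of $j$ contains the payoff $U_j(s)$. As $s$ is a PNE, this beats every payoff that $j$ has received on another channel.

Suppose instead that $j$ and $i$ mutate together. If neither gains, both return and the episode ends at $s$. If $j$ gains, it must have entered the channel vacated by $i$, because $s$ is a PNE. This is the episode analyzed in (c). ■

## V. Lower Bound Analysis

### A. Free Paths and Traps

Set $r(s)=2$ if $s$ is a PNE and $r(s)=1$ otherwise. Define

$$\tilde T(s,t)=\gamma\,\epsilon^{-r(s)}T(s,t)\quad(t\ne s),\qquad \alpha(s)=\epsilon^{r(s)}\pi(s).$$

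By Lemma 2(b), for a small constant $\gamma>0$ we can complete $\tilde T$ with self-loops to a transition matrix. The measure $\alpha$ is invariant for $\tilde T$. The flow $\alpha(s)\tilde T(s,t)$ across any cut is therefore the same in both directions.

**Definition 4** (Free path)**.** *A transition is free if $\tilde T(s,t)=\Omega(1)$. We write $s\leadsto t$ if a possibly empty sequence of free transitions leads from $s$ to $t$.*

Improvements are free. So are the transitions given by Lemma 2(c) when they start at a PNE.

**Lemma 3.** *(a) If $s\leadsto t$, then $\alpha(s)=O(\alpha(t))$. Only PNEs can be stochastically stable.*

*(b) Suppose that from every profile, $\tilde T$ reaches a given set within a bounded number of steps with probability $\Omega(\epsilon^m)$. Then RSAP reaches that set in expected time $O(\epsilon^{-m-2})$.*

*(c) If $y$ is a PNE and $s\leadsto y$ for all $s$, then $y$ is stochastically stable and $W=O(\epsilon^{-2})$.*

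*Proof:* (a) Apply $\alpha(t)\ge\alpha(s)\tilde T(s,t)$ along the path. A profile $s$ that is not a PNE has a free path to a PNE by Theorem 1, so $\pi(s)=O(\epsilon)$.

(b) The chain $\tilde T$ needs $O(\epsilon^{-m})$ steps on average. We recover $T$ by waiting, before each step from $s$, a geometric time of mean $\gamma\epsilon^{-r(s)}$. Episodes have bounded mean length.

(c) By (a), $\pi(s)=O(\pi(y))$ for all $s$. Now apply (b) with $m=0$. ■

**Lemma 4** (Trap)**.** *Let $V$ map profiles to nonnegative integers, and let $o$ be a PNE with $V(o)=0$. Let $k\ge1$ be an integer and $\kappa>0$. Suppose that whenever $V(s)<k$:*

1. *$s\leadsto o$;*
2. *$\tilde T(s,t)=O(\epsilon^{(V(t)-V(s))/\kappa})$ for all $t$ with $V(t)>V(s)$.*

*Then every $s$ with $V(s)\le k$ and $s\leadsto o$ satisfies $\alpha(s)=O(\epsilon^{V(s)/\kappa}\alpha(o))$. Moreover, RSAP started at $o$ visits a rest state with $V\ge k$ within $\tau$ iterations with probability $O(\tau\epsilon^{2+k/\kappa})$.*

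*Proof:* We prove the first claim by induction on $v=V(s)$. For $v=0$ it is Lemma 3(a). For $1\le v\le k$, let $F_v$ be the flow from $\{V<v\}$ to $\{V\ge v\}$. The induction hypothesis and condition 2 give

$$F_v=O(\epsilon^{v/\kappa}\alpha(o)).$$

A free path from $s$ to $o$ enters $\{V<v\}$ through a transition carrying flow $\Omega(\alpha(s))$. By flow balance, $\alpha(s)=O(F_v)$.

For the second claim, run $T$ from its stationary distribution, take a union bound over $\tau$ steps, and condition on starting at $o$. The probability of leaving $\{V<k\}$ is at most $\tau F_k/(\gamma\pi(o))=O(\tau\epsilon^{2+k/\kappa})$. Each step takes at least one iteration. ■

### B. The Nine-Channel Network

Two groups of SUs will compete for a channel $Q$. Transferring one place on $Q$ directly takes two envy moves with no PNE in between, so it is not free. However, a single envy move can start a long chain of improvements that reveals how many places each group holds. This chain lets a group take another place if it already holds enough.

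Fix an integer $k\ge3$ and put

$$M=61k+60,\qquad \theta_A=k+1,\qquad\theta_B=M-k+1.$$

The channels are $P,Q,A,B,S_A,S_B,E_1,E_2,E_3$, numbered $1,\dots,9$ in any order. There are $4M+5$ *active* SUs:

- $M$ *ring* SUs of each of the types $PA,PB,QA,QB$;
- two *sentinels* $\sigma_A,\sigma_B$;
- three *engine* SUs $e_1,e_2,e_3$, with indices modulo 3.

In addition, channel $a$ has $K_a$ *anchor* SUs, where $K_a=13Ma$ for $a\le8$ and $K_9\ge117M$. Any $N\ge589M+5$ can thus be obtained. The anchors separate the load ranges of the channels, which will give us the product form.

Let $\ell_a=n_a-K_a$ be the *relative load*, and call $|\ell_a|\le6M$ the *window*. Table I gives the preferences inside the windows. For example, $(P,\le M)$ means being on $P$ when its relative load, counting the SU itself, is at most $M$. A bare channel name covers all loads. On a given channel, lower loads are always preferred.

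**TABLE I. Preferences, best first ($Y\in\{A,B\}$)**

| SU | Ranking |
|---|---|
| $PY$ | $(P,\le M)\succ(E_1,\le1)\succ(Y,\le M)\succ(P,>M)\succ(E_1,>1)\succ(Y,>M)$ |
| $QY$ | $(Q,\le M)\succ(S_Y,\le1)\succ(Y,\le M)\succ(Q,>M)\succ(S_Y,>1)\succ(Y,>M)$ |
| $\sigma_Y$ | $(Y,\le\theta_Y)\succ S_Y\succ(Y,>\theta_Y)$ |
| $e_i$ | $(E_i,\le1)\succ E_{i+1}\succ E_{i+2}\succ(E_i,>1)$ |
| anchor of $a$ | $a$ |

Channels absent from an SU's row are *foreign* to it. They rank below the whole row, in a fixed order that does not depend on the loads.

**Proposition 1.** *Let $0<\delta<1/3$ and $u=\delta^8$. There is a spectrum access game without ties that has these preferences and the following properties.*

1. *Inside the windows, a $QB$ user receives a payoff in $((1-\delta)u,u)$ on $(Q,\le M)$ and less than $2\delta u$ elsewhere. All other active SUs, and all anchors on their own channels, receive payoffs in $((1-\delta)u,u)$.*
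2. *In every PNE, all anchors are on their own channels.*

*Proof:* Let $\mu_a=\delta^{9-a}$. Represent the ranking of each active SU $j$ by numbers $v_j(a,\ell)$. Take them in $(1-\delta,1)$, except that a $QB$ user has values in $(\delta,2\delta)$ outside $(Q,\le M)$. For $|\ell|\le6M$, set

$$p_j(K_a+\ell)=\delta^{a-1}v_j(a,\ell).$$

The nine load ranges are disjoint and increasing, and $p_j\in(\delta^a,\delta^{a-1})$ on the $a$-th. Thus $p_j$ extends to a strictly decreasing function with values in $(0,1)$. The payoff is $u\,v_j(a,\ell)$.

For an anchor of $a$, choose $p_j$ strictly decreasing with

$$p_j(n)\in\begin{cases}\delta^{a-1}\cdot(1-\delta,1)&\text{if }n\le K_a+6M,\\ \delta^{a+8}\cdot(1-\delta,1)&\text{otherwise.}\end{cases}$$

Inside the windows, its payoff on channel $b$ lies in $\delta^m\cdot(1-\delta,1)$, where $m=8+a-b$ for $b\le a$ and $m=17+a-b$ for $b>a$. These exponents are distinct and the smallest is at $b=a$, as required. All constraints are strict inequalities, so a small perturbation removes any ties.

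Now take a PNE. Suppose that $\ell_a<0$, with $a$ as large as possible. Some anchor of $a$ is on a channel $b<a$, or on a channel $b>a$ with load at least $K_b>K_a+6M$. It receives less than $\delta^9$ and gains by returning, a contradiction. So all $\ell_a$ are nonnegative. They sum to $4M+5<6M$, so any displaced anchor would again gain by returning. ■

When all anchors are on their own channels, we omit them from descriptions of profiles. In such a profile, every envy move $s\to s'$ has $T(s,s')=\Omega(\epsilon^2)$: apply Lemma 2(c) with $i$ an anchor.

**Proposition 2.** *In every PNE, $\ell_P=\ell_Q=\ell_A=\ell_B=M$, and each $\sigma_Y$ is alone on $S_Y$. Either every $e_i$ is alone on $E_i$ (the engine is home), or every $e_i$ is alone on $E_{i+1}$. For some $x\in\{0,\dots,M\}$, called the level, the numbers of ring SUs are as follows.*

| $Q$ | $B$ | $P$ | $A$ |
|---|---|---|---|
| $x$ of $QB$ | $x$ of $PB$ | $x$ of $PA$ | $x$ of $QA$ |
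| $M-x$ of $QA$ | $M-x$ of $QB$ | $M-x$ of $PB$ | $M-x$ of $PA$ |

*Conversely, all these profiles are PNEs.*

*Proof:* In a PNE, each ring SU occupies one of the first four entries of its row, since it can always move to $P$ or $Q$. Similarly, each sentinel and engine SU occupies one of its first two entries.

If $e_i$ is on $E_{i+1}$, then $e_{i+1}$ cannot be alone there, so it is on $E_{i+2}$. This leaves the two stated engine positions. In both, $E_1$ hosts an engine SU, and hence no ring SU.

Suppose that $\ell_Y<M$ for some $Y\in\{A,B\}$. Then $\ell_P\le M$, since otherwise $P$ hosts a $PY$ user, who would move to $Y$. Likewise $\ell_Q\le M$. The other channel in $\{A,B\}$ hosts at most $M$ ring SUs, and $S_A,S_B$ host at most one each. So $Y$ hosts at least $M-2\ge\theta_Y$ ring SUs, and $\sigma_Y$ is not on $Y$. Nor is $\sigma_Y$ on $Y$ if $\ell_Y\ge M$.

Thus the sentinels are on $S_A$ and $S_B$, and no ring SU is there. The same count now rules out $\ell_Y<M$. Hence $\ell_A=\ell_B=M$ and $\ell_P+\ell_Q=2M$. A relative load below $M$ on $P$ or $Q$ would attract a ring SU, so both equal $M$. The table follows by counting. The converse is immediate from Table I. ■

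Let $o_0$ and $o_M$ be the unique PNEs of levels $0$ and $M$ with the engine home. Table I is invariant under the *reflection* that exchanges $A$ with $B$ and $k$ with $M-k$. The reflection sends level $x$ to level $M-x$. The next two propositions use only the rankings and $3\le k\le M-3$, so their reflections also hold.

### C. Main Results

**Proposition 3.** *Let $s$ be a PNE of level $x$.*

*(a) If $x\ge k$, then $s\leadsto o_M$. If $x\le k$, then $s\leadsto o_0$.*

*(b) If $x<M$, some PNE $t$ of level $x+1$ has $\alpha(t)=\Omega(\epsilon\,\alpha(s))$.*

*Proof:* (a) If the engine is not home, let $e_2$ make an envy move to $E_2$. Then $e_3$ and $e_1$ return home by improvements. We may therefore assume that the engine is home. By reflection, it suffices to raise the level by one when $k\le x<M$.

Let a $PA$ or $PB$ user $g$ on $A$ or $B$ make an envy move to $E_1$. This is free, and all later moves will be improvements. Move $e_1$ to $E_2$, and then follow Table II.

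**TABLE II. One engine cycle**

| Move | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|
| start | $g$ | $e_1,e_2$ | $e_3$ |
| $e_2\to E_1$ | $g,e_2$ | $e_1$ | $e_3$ |
| $g\to P$ | $e_2$ | $e_1$ | $e_3$ |
| $e_2\to E_3$ | – | $e_1$ | $e_2,e_3$ |
| $e_1\to E_1$ | $e_1$ | – | $e_2,e_3$ |
| $e_3\to E_1$ | $e_1,e_3$ | – | $e_2$ |
| $e_2\to E_2$ | $e_1,e_3$ | $e_2$ | – |
| $e_1\to E_2$ | $e_3$ | $e_1,e_2$ | – |
| $e_3\to E_3$ | – | $e_1,e_2$ | $e_3$ |

At the end, $E_1$ is vacant. Another $PA$ or $PB$ user on $A$ or $B$ improves by entering it, which restarts the cycle. After $M$ cycles, all these users are on $P$, and

$$\ell_P=2M,\qquad \ell_A=x,\qquad\ell_B=M-x.$$

Continue as follows.

1. Move $\sigma_B$ to $B$. This is an improvement because $M-x+1\le\theta_B$.
2. Move a $QB$ user $h$ from $B$ to the vacant channel $S_B$.
3. Move $x$ users of type $PB$ from $P$ to $B$. Now $\ell_B=M>\theta_B$.
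4. Move $\sigma_B$ back to $S_B$, and then $h$ from $S_B$ to $Q$.
5. Move a $QA$ user from $Q$, where $\ell_Q=M+1$, to $A$.
6. Move one $PB$ user from $P$ to $B$, and $M-x-1$ users of type $PA$ from $P$ to $A$.
7. Move $e_1$ to $E_1$.

Before each departure from $P$ we have $\ell_P>M$, so all these moves are improvements. The result is a PNE of level $x+1$ with the engine home.

(b) Let a $QB$ user make an envy move from $B$ to $Q$, which is free. Next, let a $PA$ user make an envy move from $A$ to $P$, which has $\tilde T=\Omega(\epsilon)$. Finish with two improvements: a $QA$ user from $Q$ to $A$, and a $PB$ user from $P$ to $B$. ■

We must now rule out all shortcuts against this drift, including those through foreign channels. Let $f_j(s)=0$ if $s_j$ is not foreign to $j$. Otherwise, let $f_j(s)\in\{1,\dots,8\}$ be the rank of $s_j$ among the foreign channels of $j$, with 1 the best. Let $w(s)$ count the $QB$ users who are not on $B$. Define

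$$V^\circ=w+(M-\ell_Q)^++(1-\ell_{S_B})^++(\ell_B-M)^++2\sum_jf_j. \tag{1}$$

Call a profile *exceptional* if it arises from a PNE by moving one $QB$ user from $B$ to $Q$ or $S_B$. Set $V=V^\circ-1$ on exceptional profiles and $V=V^\circ$ elsewhere. Then $V=x$ on a PNE of level $x$ and on the exceptional profiles arising from it.

**Proposition 4.** *Suppose that $V(s)<k$. No improvement from $s$ increases $V$. If $s$ is a PNE, no envy move from $s$ increases $V$.*

*Proof:* Fewer than $M$ anchors are displaced. All loads before and after the move therefore lie in the windows.

*Envy moves at a PNE.* A $QB$ user can only move from $B$ to $Q$ or $S_B$. This gives an exceptional profile with the same $V$. Other ring SUs can only move from $A$ or $B$ to one of the first two channels in their rows. Engine SUs can only move home. These moves increase no term of (1). Sentinels and anchors envy no channel.

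*Improvements from an exceptional profile.* By Table I, the only possibilities are that a $QB$ user moves from the overloaded channel to $B$, or from $S_B$ to $Q$. The result is a PNE or an exceptional profile with the same $V$.

For the remaining improvements, $V(s)=V^\circ(s)$, so it suffices to show that $V^\circ$ does not increase.

*The mover is on a foreign channel.* The last term of (1) falls by at least 2, and $w$ does not increase. The departure adds at most 1 to the second and third terms together. The arrival adds at most 1 to the fourth.

*The mover is not on a foreign channel.* It then moves to a channel in its row. It can leave $Q$ only if $\ell_Q>M$, so the second term does not increase. It can enter $B$ only at a resulting relative load of at most $M$, so the fourth does not increase.

There are $M-w$ users of type $QB$ on $B$, and each displaced anchor contributes to $\sum_j f_j$. Hence

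$$\ell_B\ge M-V^\circ(s)\ge M-k+1=\theta_B,$$

so $\sigma_B$ cannot improve by leaving $S_B$. Only two kinds of move can now increase a term of (1), each by 1.

- A $QB$ user leaves $(S_B,\le1)$. It must enter $(Q,\le M)$, which lowers the second term by 1.
- A $QB$ user leaves $B$. If $\ell_B>M$, the fourth term falls by 1. Otherwise it enters $(Q,\le M)$ or $(S_B,\le1)$, which lowers the second or third term by 1. ■

**Lemma 5.** *If all $H_j\ge2$, the hypotheses of Lemma 4 hold for $(V,o_0,k)$ with $\kappa=60$. They also hold for $(V',o_M,M-k)$ with $\kappa=60$, where $V'$ is the reflection of $V$.*

*Proof:* Let $V(s)<k$. By Theorem 1 and Proposition 4, improvements lead from $s$ to a PNE of level below $k$. Proposition 3(a) then gives $s\leadsto o_0$.

Let $V(t)>V(s)$ and $d=d(s,t)$. Proposition 4 and Lemma 2(b),(d) give $\tilde T(s,t)=O(\epsilon)$. Lemma 2(a) gives $\tilde T(s,t)=O(\epsilon^{d-2})$. An arbitrary move of one SU adds at most 2 to the first four terms of (1), and at most 16 to the last. Therefore

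$$V(t)-V(s)\le18d+1\le20d\le60\max(1,d-2),$$

which proves condition 2. The second claim follows by reflection. ■

**Theorem 2** (Lower bound)**.** *There is an absolute constant $\beta>0$ with the following property. For every sufficiently large $N$ and every $\delta\in(0,1/3)$, there are a number $u>0$ and a spectrum access game without ties, with $N$ SUs and nine channels, such that for all memories $H_j\ge2$ and inertias $\rho_j=O(\epsilon)$:*

*(a) In every stochastically stable state, every SU has throughput in $((1-\delta)u,u)$.*

*(b) There is a PNE from which, with probability $1-O(\tau\epsilon^{\beta N})$, every rest state visited in the first $\tau$ iterations gives at least $N/600$ SUs a throughput below $2\delta u$.*

*In particular, $W=\Omega(\epsilon^{-\beta N})$.*

*Proof:* Take the game of Proposition 1 with the largest $k$ such that $589M+5\le N$. For large $N$, we have $M-k\ge N/600$ and $k/60\ge\beta N$ with $\beta=10^{-7}$.

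By Proposition 3(b), some PNE $t$ of level $k$ has $\alpha(t)=\Omega(\epsilon^k\alpha(o_0))$. Also $t\leadsto o_M$ and $V'(t)=M-k=60(k+1)$. Lemmas 4 and 5 therefore give $\alpha(t)=O(\epsilon^{k+1}\alpha(o_M))$. Hence $\pi(o_0)=O(\epsilon)$.

Every PNE of level at most $k$ has a free path to $o_0$, so it too has probability $O(\epsilon)$. A PNE of level $x$ with $k<x<M$ has probability $O(\epsilon^{(M-x)/60})$ by Lemma 4. So all stochastically stable states have level $M$, and (a) follows from Proposition 1.

A rest state with $V<k$ has at least $M-k$ users of type $QB$ on $B$, each receiving less than $2\delta u$. The second claim of Lemma 4, applied at $o_0$, gives (b). Taking $\tau$ to be a small constant multiple of $\epsilon^{-\beta N}$ gives the bound on $W$. ■

**Remark** (Memory one)**.** If all $H_j=1$, the same games have $W=O(\epsilon^{-2})$. Indeed, two consecutive mutations to a channel then erase an SU's memory of its old one, so every single move from a PNE is free. At level $x<M$, move a $QA$ user from $Q$ to $A$. Three improvements complete a step to level $x+1$: a $PA$ user from $A$ to $P$, a $QB$ user from $B$ to $Q$, and a $PB$ user from $P$ to $B$. So Lemma 3(c) applies to $o_M$.

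**Remark** (Permanent unfairness)**.** In Proposition 1, give the low values to the $QA$ users instead of the $QB$ users. The rankings, and hence the proof that only level $M$ is stable, are unchanged. Now $o_0$ gives everyone nearly equal throughput, while every stochastically stable state starves $M$ users.

## VI. Upper Bound Analysis

In this section, all memories $H_j\ge1$ are allowed unless stated otherwise.

Given a target PNE $y$ and a current profile $s$, put $\Delta_a=n_a(s)-n_a(y)$. Call $j$ *misplaced* if $s_j\ne y_j$. If $\Delta\ne0$, counting SUs on $\{\Delta>0\}$ and on $\{\Delta<0\}$ gives

$$\exists j:\ \Delta_{s_j}>0\ge\Delta_{y_j},\qquad\qquad \exists j:\ \Delta_{s_j}\ge0>\Delta_{y_j}. \tag{2}$$

Suppose that a misplaced $j$ envies $y_j$ and that $\Delta_{y_j}=0$. Then $y_j$ hosts a misplaced SU $i$. Lemma 2(c) provides a transition of probability $\Omega(\epsilon^2)$ that moves $j$ to $y_j$, and possibly $i$ to $y_i$. We call it an *envy step*. It is free at a PNE and has $\tilde T=\Omega(\epsilon)$ elsewhere.

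**Lemma 6.** *If a profile $y$ Pareto dominates a PNE $z$, then $y$ is a PNE and $z\leadsto y$.*

*Proof:* If some channel had a larger load in $y$ than in $z$, a newcomer there would be worse off than in $z$. So the loads are equal. As no payoff is lower in $y$, it is a PNE. Every SU with $y_j\ne z_j$ strictly prefers $y$.

Start from $z$ and keep every SU on $z_j$ or $y_j$. If $\Delta=0$, the current profile is a PNE, and any misplaced SU has a free envy step. Otherwise, the second SU in (2) improves by moving to its target. Each step reduces the distance to $y$. ■

**Theorem 3** (General upper bound)**.** *In every game without ties, RSAP with $\rho_j=O(\epsilon)$ reaches any given Pareto-efficient PNE in expected time $O(\epsilon^{-N})$. At least one such PNE is stochastically stable, so $W=O(\epsilon^{-N})$.*

*Proof:* Let $y$ be a Pareto-efficient PNE and $s\ne y$. If $\Delta\ne0$, the first SU in (2) satisfies

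$$U_j(y)>U_j(s_j,n_{s_j}(y)+1)\ge U_j(s).$$

It therefore has an improvement or an envy step to $y_j$. If $\Delta=0$, some misplaced SU prefers $y$, since otherwise $s$ would dominate $y$. That SU has an envy step. In all cases the distance to $y$ can be reduced.

From any profile, go freely to a PNE and then take these steps. The first is free. A step from distance 1 is an improvement, so it is also free. At most $N-2$ other steps remain, and Lemma 3(b) applies with $m=N-2$.

Finally, take a stochastically stable PNE $z$ and a Pareto-efficient profile $y$ that equals or dominates it. By Lemmas 6 and 3(a), $y$ is a stochastically stable PNE. ■

**Theorem 4** (Short delays)**.** *Consider a game without ties, with $\rho_j=O(\epsilon)$.*

*(a) If there is an envy-free PNE $y$, then $y$ is stochastically stable and $W=O(\epsilon^{-2})$. If moreover all $H_j\ge2$, then $\pi(y)=1-O(\epsilon)$.*

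*(b) If $C\le3$, then $W=O(\epsilon^{-2})$.*

*Proof:* (a) We show that $s\leadsto y$ for all $s\neq y$. There are three cases.

- If $\Delta\ne0$, the second SU in (2) has $U_j(s)\le U_j(s_j,\max\{1,n_{s_j}(y)\})<U_j(y)$. It improves by moving to $y_j$.
- If $\Delta=0$ and $s$ is a PNE, any misplaced SU has a free envy step.
- If $\Delta=0$ and $s$ is not a PNE, take any improvement. The mover is misplaced, so the distance to $y$ does not increase, and afterwards $\Delta\ne0$.

The distance falls at least every second step, so Lemma 3(c) applies.

If all $H_j\ge2$, Lemma 2(d) bounds the flow out of $y$ by $O(\epsilon\,\alpha(y))$. The same bound holds for the flow into $y$. A free path from $s\ne y$ enters $y$ with flow $\Omega(\alpha(s))$. Hence $\pi(s)=O(\epsilon)$.

(b) We show that free paths take any two distinct PNEs $z,y$ to a pair of PNEs at smaller distance. The graph of free transitions then has a single closed class. This class contains a PNE, and Lemma 3(c) applies.

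*Equal loads.* The arcs $z_j\to y_j$ contain a simple cycle of two or three SUs. Exchanging $z$ and $y$ if necessary, all SUs on the cycle except possibly one, say $i$, prefer $y$. From $z$, the SU of the cycle whose target is $z_i$ takes a free envy step with $i$. The third SU, if there is one, improves by filling the vacancy. Then $i$, if it has not yet moved, improves by moving to $y_i$. The loads are restored and every SU is on $z_j$ or $y_j$. We have therefore reached a PNE closer to $y$.

*Different loads.* Write $n_a=n_a(z)$ and set $U_j(a,0)=\infty$. Say that $j$ is *settled* on $a$ if $U_j(a,n_a)>U_j(b,n_b+1)$ for all $b\ne a$. If $j$ is settled on a channel $a$ with $n_a(y)<n_a$, then $y_j$ cannot be a channel $c$ with $n_c(y)>n_c$. Otherwise,

$$U_j(a,n_a)>U_j(c,n_c+1)\ge U_j(y)>U_j(a,n_a(y)+1)\ge U_j(a,n_a).$$

In $z$ all SUs are settled, and some SU must leave the set of channels whose loads decrease. Its target channel thus has unchanged load. So $C=3$, and we can name the channels $a,b,c$ so that their loads in $y$ are respectively smaller than, equal to and larger than in $z$.

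Since $y$ is a PNE, the following hold in any profile in which all SUs are settled.

1. If the load of $a$ is $n_a$, some $j$ on $a$ has $y_j=b$. It has $U_j(b,n_b)>U_j(a,n_a)$ and is also settled on $b$.
2. If the load of $c$ is $n_c$, some $i$ on $b$ has $y_i=c$. It has $U_i(c,n_c+1)>U_i(b,n_b+1)$ and is also settled on $c$.

Apply Lemma 2(c) at $z$ to such $j$ and $i$, followed if necessary by the improvement of $i$. This leads freely to a profile $s$ closer to $y$, with loads $(n_a-1,n_b,n_c+1)$ and all SUs settled.

If $s$ is not a PNE, let some SU make an improving best response. Being settled, it must leave $c$ or enter $a$. It is misplaced because $y$ is a PNE, and it is settled on its new channel because it chose a best response. If it moves from $c$ to $a$, the loads become those of $z$, so the result is a PNE. If it moves from $b$ to $a$, or from $c$ to $b$, then fact 1 or fact 2 respectively supplies an improvement that restores the loads of $s$ and reduces the distance to $y$. Repeating this, we reach a PNE closer to $y$ than $z$ is. ■

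**Remark.** Leaving a PNE takes $\Omega(\epsilon^{-2})$ iterations by Lemma 2(b). The exponent in Theorem 4 is therefore exact whenever some PNE is not stochastically stable.

## VII. Conclusion

In games without ties and with inertia $O(\epsilon)$, RSAP finds some equilibrium in $O(1/\epsilon)$ iterations. With memories of length at least two, its worst-case wait for a stochastically stable equilibrium is $\epsilon^{-\Theta(N)}$, even on nine channels. The wait is $O(\epsilon^{-2})$ on at most three channels or when an envy-free equilibrium exists. We have not optimized the constant $\beta$. The worst-case exponent remains open for four to eight channels, and for memory one.
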